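# Softmax-Closed Sphere Retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spherical residual connection turns a tangent update into a rotation of the hidden state. We ask which retractions keep such a layer invertible when invertible gradient layers are mixed by a softmax with inverse temperature $\tau$. For the $p$-angular family of Zhang et al., this holds exactly when $p\in\{1\}\cup[2,\infty]$ and $\tau\ge p^{-2}$. The projection and Cayley retractions therefore qualify, while no member strictly between them does. For every $\tau\ge0$ we also find the least-rotating angular retraction with this property. It is $p$-angular unless $1/4<\tau<1$, where it is a new algebraic retraction. The same analysis determines all radii $R$ for which the Hellinger–Kantorovich cost on a round sphere satisfies the Ma–Trudinger–Wang condition, namely $R\le1/2$ and $R=1$. These are also exactly the radii for which the cone over the sphere has nonnegative cross-curvature.

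> "Mathematics is the art of giving the same name to different things." — Henri Poincaré

## 1 Introduction

Zhang, Su, Huang and Sun [1] organize spherical residual connections by the rule that converts an update of length $\rho$ into an angle. Their $p$-SpheretNorm uses the angle $p\arctan(\rho/p)$. It gives Proj-SpheretNorm at $p=1$, Cay-SpheretNorm at $p=2$, and GeoNorm at $p=\infty$. These retractions agree to second order and perform similarly at the three finite values of $p$ that were tested. It is unclear what structural property separates them.

We look for such a property in the way layers combine. In Euclidean space, the condition $I+\nabla^2u\succ0$ makes the gradient layer $h\mapsto h+\nabla u(h)$ injective. The condition survives when several potentials are merged by a log-sum-exp, which mixes their updates with softmax gates. On a sphere, the retraction contributes its own nonlinear term to the Jacobian. This leads to our question: *for which retractions is a softmax mixture of invertible gradient layers again invertible, and how little can such a retraction rotate?*

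We call these retractions **softmax-closed**, and the least-rotating one **Min-SpheretNorm**. The question also reaches optimal transport, because the $p$-angular retraction is the cost-exponential map of the Hellinger–Kantorovich cost on the sphere of radius $1/p$.

**Contributions.**

1. We determine all pairs $(p,\tau)$ for which $p$-SpheretNorm is softmax-closed, and all pairs for which a small angle cap restores closure (Theorem 3).
2. We find the least-rotating softmax-closed retraction at every temperature, with a closed formula for its saturation angle (Theorem 5).
3. We classify the spheres on which the Hellinger–Kantorovich cost satisfies the Ma–Trudinger–Wang condition, and those whose cones have nonnegative cross-curvature (Theorems 7 and 8).
4. We show that one invertible gradient layer can carry any smooth positive density to any other exactly when $p\ge2$ (Theorem 9).

## 2 Related Work

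**Averages of Gradient Maps.** Kim and McCann [2] and Figalli and Rifford [3] proved that the round sphere has nonnegative cross-curvature. Sei [4] deduced that potentials of invertible maps $h\mapsto\exp_h\nabla u(h)$ can be averaged, which is our case $(p,\tau)=(\infty,0)$. Figalli, Kim and McCann [5] showed that nonnegative cross-curvature characterizes convexity of the set of cost-convex potentials. Proposition 2 adapts their principle to softmax mixtures. At $(p,\tau)=(1,1)$, closure is Minkowski addition of the convex bodies with support functions $e^{u}$.

**Regular Costs on the Sphere.** The condition of Ma, Trudinger and Wang (MTW) [6] governs the smoothness of optimal maps. Loeper [7] treated the quadratic and reflector costs, which correspond to $p=\infty$ and $p=2$. The cost for $p=1$ appears in Oliker's work on Gauss curvature [8]. Lee and Li [9] reduced the MTW condition for functions of distance to scalar inequalities, and Nguyen [10] found a different family of examples.

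**Hellinger–Kantorovich Geometry.** Gallouët, Ghezzi and Vialard [11, Proposition 10] studied the cost $-\log\cos^2(\operatorname{dist})$ on spheres of radius $R$. They proved the weak MTW condition at $R=1$, the strong one at $R=1/2$, and failure for $R>1$. Their 2021 preprint suggests from computations that the weak condition holds for all $R\in(0,1)$. We prove this for $R<1/2$ and disprove it for $1/2<R<1$. A later version, which we have not been able to consult, also links the cost to the cone and may refine that prediction. Our claim is to the proof of the classification.

Léger, Todeschi and Vialard [12] showed that unbalanced transport inherits nonnegative cross-curvature from the underlying cone. Theorem 8 decides which cones over spheres have that property.

## 3 Background and Preliminary

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge3$. Gradients, Hessians and Jacobians are intrinsic to $\mathbb S$. For a tangent vector $v$, write $\rho=|v|$ and $e=v/\rho$. Formulas extend to $v=0$ by continuity.

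**Angular Retractions.** A *profile* is a smooth odd function $\theta$ on $\mathbb R$ with $\theta'>0$ and $\theta'(0)=1$. Its retraction is
$$\mathcal R_h(v)=\cos\theta(\rho)\,h+\sin\theta(\rho)\,e .$$
The profiles of [1] are $\theta_p(\rho)=p\arctan(\rho/p)$ and $\theta_\infty(\rho)=\rho$. Put $\Theta=\min\{\pi,\sup\theta\}$. For $0<a\le\Theta$, let $V_a$ be the convex set $\{v:\theta(|v|)<a\}$, and let $V=V_\Theta$.

**Gradient Layers.** A smooth potential $u:\mathbb S\to\mathbb R$, which absorbs the step size, defines the layer
$$T_u(h)=\mathcal R_h(\nabla u(h)),$$
with Jacobian $J_u$. Let $\mathcal U$ be the set of $u$ for which $T_u$ is a diffeomorphism. Let $\mathcal U_a$ consist of those $u\in\mathcal U$ with $\nabla u\in V_a$ everywhere.

**Transport Costs.** Set $f(r)=\int_0^r\theta^{-1}(t)\,dt$ and $c(h,y)=f(\operatorname{dist}(h,y))$. For $v\in V$ and $\operatorname{dist}(h,y)<\Theta$, we have $y=\mathcal R_h(v)$ exactly when $v=-\nabla_hc(h,y)$. The profile $\theta_p$ gives
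$$c_p=-p^2\log\cos(\operatorname{dist}/p),\qquad c_\infty=\tfrac12\operatorname{dist}^2 .$$
After rescaling the sphere of radius $R$ to $\mathbb S$, its Hellinger–Kantorovich cost equals $2R^2c_{1/R}$ wherever it is finite.

## 4 Proposed Method

### 4.1 Softmax-Closed Retractions

**Definition 1 (Softmax closure).** Let $\lambda_1,\dots,\lambda_m>0$ sum to one. The *$\tau$-mixture* of $u_1,\dots,u_m$ is
$$u=\frac1\tau\log\sum_j\lambda_j\exp(\tau u_j)\quad(\tau>0),\qquad u=\sum_j\lambda_ju_j\quad(\tau=0).$$
A profile is *$\tau$-closed* if all $\tau$-mixtures of members of $\mathcal U$ lie in $\mathcal U$. It is *$\tau$-closed under the cap $a$* if all $\tau$-mixtures of members of $\mathcal U_a$ do.

The mixed update is $\nabla u=\sum_jw_j\nabla u_j$, with softmax gates $w_j\propto\lambda_j\exp(\tau u_j)$. Define
$$A(v)=\frac{ee^\top}{\theta'(\rho)}+\rho\cot\theta(\rho)\,(I-ee^\top),\qquad A_\tau(v)=A(v)-\tau vv^\top .$$

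**Proposition 2 (Closure criterion).** *A profile is $\tau$-closed under the cap $a$ if and only if $v\mapsto\langle A_\tau(v)\xi,\xi\rangle$ is concave on $V_a$ for every $\xi$. It is $\tau$-closed if and only if this holds on $V$.*

Appendix A.1 contains the proof. For the $p$-angular family, the criterion can be decided completely.

**Theorem 3 (The $p$-angular family).** *Let $0<p\le\infty$ and $\tau\ge0$. The profile $\theta_p$ is $\tau$-closed if and only if*
$$p\in\{1\}\cup[2,\infty]\quad\text{and}\quad\tau\ge p^{-2}.$$
*If $1<p<2$ and $\tau>p^{-2}$, it is $\tau$-closed under a sufficiently small cap. In all remaining cases it is not $\tau$-closed under any cap.*

We prove this in Appendix A.2. In particular, for the value $p=0.5$ used in [1], mixing can destroy invertibility at every temperature and under every cap.

**Filling the Gap.** The threshold $\tau=p^{-2}$ matches the excluded range $1<p<2$ with $1/4<\tau<1$. At these temperatures a different retraction is needed.

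**Definition 4 (Min-SpheretNorm).** For $0\le\tau\le1/4$, let $\theta^*_\tau=\theta_p$ with $p=\tau^{-1/2}$. For $\tau\ge1$, let $\theta_\tau^*=\theta_1$.

For $1/4<\tau<1$, put $q_0=(1-\tau)/3$. Given $s\ge0$, let $q\in(0,q_0]$ be the unique solution of
$$1+4sq^2=(\tau+3q)E,\qquad E=\Big(\frac{\tau-q}{\tau-q_0}\Big)^3 . \tag{1}$$
Set $B(s)=E-2sq$, and let $\theta_\tau^*$ be the profile of
$$\mathcal R_h(v)=\frac{B(|v|^2)\,h+v}{\big|B(|v|^2)\,h+v\big|}.$$

**Theorem 5 (Least rotation).** *For every $\tau\ge0$, the profile $\theta^*_\tau$ is $\tau$-closed, and every $\tau$-closed profile satisfies*
$$\theta(\rho)\ge\min\{\theta^*_\tau(\rho),\pi\}\qquad\text{for all }\rho\ge0 .$$
*The least possible value of $\Theta$ is therefore as follows.*

| Inverse temperature | Least-rotating retraction | Least $\Theta$ |
|---|---|---|
| $\tau=0$ | exponential map | $\pi$ |
| $0<\tau\le1/4$ | $p$-angular, $p=\tau^{-1/2}$ | $\pi$ |
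| $1/4<\tau<1$ | defined by (1) | $\pi-\arcsin\sqrt{(4\tau-1)^3/(27\tau^4)}$ |
| $\tau\ge1$ | metric projection | $\pi/2$ |

Appendix A.3 gives the proof. The theorem supplies an extremal characterization of the formula $p\arctan(\rho/p)$ for $p\ge2$ and $p=1$.

### 4.2 Implementation Details

Equation (1) is a quartic in $q$. Its left side is nondecreasing and its right side is decreasing on $[0,q_0]$, so bisection finds the root. The update needs one scalar solve per hidden state and no trigonometric functions. Backpropagation needs no further solve, since $B'(s)=-q$.

### 4.3 Analysis

We draw four consequences, concerning Jacobians, the MTW condition, cones, and the expressive power of a single layer.

**Mixtures inherit Jacobian lower bounds.** The following estimate does not deteriorate with the dimension, the number of potentials, or $\tau$.

**Proposition 6.** *Suppose $\theta_p$ is $\tau$-closed and $a\le\pi/2$. If $u$ is a $\tau$-mixture of $u_j\in\mathcal U_a$, then at every point*
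$$\sigma_{\min}(J_u)\ge\cos^2a\,\sum_jw_j\,\sigma_{\min}(J_{u_j}).$$

The factor is $1/2$ at the cap $\pi/4$ of [1]. See Appendix A.4.

**The MTW condition has the same gap.** The matrix $A(v)$ is the Hessian of $c(\cdot,\mathcal R_h(v))$ at $h$. Hence the cost-sectional curvature [7, Definition 3.6] is
$$\mathfrak S_v(\xi,\eta)=-\frac{d^2}{dt^2}\Big|_{t=0}\langle A(v+t\eta)\xi,\xi\rangle,\qquad v\in V,\quad \xi,\eta\text{ orthonormal}.$$
The *weak* MTW condition is $\mathfrak S\ge0$. The *strong* condition is $\inf\mathfrak S>0$.

**Theorem 7.** *The cost $c_p$ satisfies the weak MTW condition exactly when $p\in\{1\}\cup[2,\infty]$, and the strong condition exactly when $p\ge2$. Thus, on the sphere of radius $R$, the Hellinger–Kantorovich cost satisfies the weak condition exactly when $R\in(0,1/2]\cup\{1\}$, and the strong condition exactly when $R\le1/2$.*

This is proved together with Theorem 3.

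**Cones over small spheres are nonnegatively cross-curved.** Let $C$ be the squared distance of a metric space. Following [12], the space is *NNCC* if, for all points $X_0,X_1,\bar Y$ and all $\lambda\in(0,1)$, some point $X_\lambda$ satisfies, for every $Y$,
$$C(X_\lambda,\bar Y)-C(X_\lambda,Y)\le(1-\lambda)\big[C(X_0,\bar Y)-C(X_0,Y)\big]+\lambda\big[C(X_1,\bar Y)-C(X_1,Y)\big].$$
The cone over the sphere of radius $R$ consists of pairs $(h,r)\in\mathbb S\times[0,\infty)$, with all pairs $(h,0)$ identified, and
$$C\big((h,r),(y,t)\big)=r^2+t^2-2rtK(h,y),\qquad K=\cos\min\{\pi,R\operatorname{dist}\}.$$

**Theorem 8.** *This cone is NNCC if and only if $R\in(0,1/2]\cup\{1\}$.*

**One layer suffices from the Cayley retraction onward.**

**Theorem 9.** *For the profile $\theta_p$, the following holds if and only if $p\ge2$: for all smooth positive probability densities $\mu,\nu$ on $\mathbb S$, some $u\in\mathcal U$ satisfies $(T_u)_\#\mu=\nu$.*

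The endpoints $p=2$ and $p=\infty$ are in [7]. Appendices A.5 and A.6 prove the last two theorems.

## 5 Limitations

Our updates are gradients, and our gates are the softmax of the potentials themselves. General attention blocks and independently learned routers fall outside this setting. The failure for $1<p<2$ and $\tau>p^{-2}$ disappears at small angles, and we have not computed the largest admissible cap. We report no training experiments and make no claim about validation loss.

## 6 Conclusion and Future Work

Softmax closure selects $p=1$ and $p\ge2$ from the $p$-angular family. These members are the least-rotating closed retractions at $\tau=p^{-2}$, and an algebraic family takes over that role between them. Two questions remain: (i) which cap is sharp when $1<p<2$, and (ii) what replaces the set $\{1\}\cup[2,\infty]$ on other symmetric spaces?

## A Technical Proofs for Section 4

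### A.1 Proof of Proposition 2

Put
$$M_u=\nabla^2u+A(\nabla u),\qquad S(v)=\theta'\,ee^\top+\frac{\sin\theta}{\rho}(I-ee^\top).$$
The matrix $S$ is positive definite on $V$.

**The Jacobian.** Let $v=\nabla u(h)\in V\setminus\{0\}$ and $H=\nabla^2u(h)$. Let $\perp$ denote the tangent component orthogonal to $e$. In the direction $\xi$, the ambient derivatives of $\rho$ and $e$ are $\langle e,H\xi\rangle$ and $(H\xi)^\perp/\rho-\langle e,\xi\rangle h$. Therefore
$$J_u\xi=\big(\theta'\langle e,H\xi\rangle+\langle e,\xi\rangle\big)(\cos\theta\,e-\sin\theta\,h)+\cos\theta\,\xi^\perp+\frac{\sin\theta}{\rho}(H\xi)^\perp .$$
Equivalently,
$$J_u=Q\,S(\nabla u)\,M_u, \tag{2}$$
where $Q$ is an isometry of tangent spaces. At $v=0$ this reads $J_u=I+H$.

For $u=-c(\cdot,y)$, the map $T_u$ is constant on $\{\operatorname{dist}(\cdot,y)<\Theta\}$, so $M_u=0$ there. This identifies $A$ with the Hessian of $c$.

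**Invertibility.** We claim that
$$u\in\mathcal U\iff \nabla u\in V\text{ and }M_u\succ0\text{ everywhere}. \tag{3}$$
If the right side holds, then $T_u$ is a local diffeomorphism by (2). It is thus a covering of the simply connected sphere, hence a diffeomorphism.

Conversely, let $u\in\mathcal U$. Let $\Omega$ be the component of $\{\nabla u\in V\}$ containing a minimizer of $u$. We have $M_u\succeq I$ at that minimizer and $\det M_u\ne0$ on $\Omega$, so $M_u\succ0$ on $\Omega$. On approaching a boundary point of $\Omega$, we would have $\theta\to\pi$. The eigenvalue $\rho\cot\theta$ of $A$ would then tend to $-\infty$ while $\nabla^2u$ stays bounded. Hence $\Omega=\mathbb S$.

In particular $\mathcal U=\mathcal U_\Theta$, so it suffices to prove the statement with a cap.

**Sufficiency.** Let $v_j=\nabla u_j\in V_a$ and $\bar v=\sum w_jv_j\in V_a$. The mixture has gradient $\bar v$ and Hessian
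$$\nabla^2u=\sum_jw_j\nabla^2u_j+\tau\Big(\sum_jw_jv_jv_j^\top-\bar v\bar v^\top\Big).$$
Thus
$$M_u=\sum_jw_jM_{u_j}+A_\tau(\bar v)-\sum_jw_jA_\tau(v_j). \tag{4}$$
Concavity gives $M_u\succeq\sum w_jM_{u_j}\succ0$, and (3) applies.

**Contracting layers.** We use radial potentials, as in [4, Lemma 4]. Fix $y\in\mathbb S$, radii $0<r_1<r_2<a$, and $\varepsilon\in(0,1)$. Choose a smooth nondecreasing $\chi$ equal to $0$ on $[0,r_1]$ and to $1$ on $[r_2,\pi]$. Define
$$\psi(r)=r\big(\varepsilon+(1-\varepsilon)\chi(r)\big),\qquad u_\varepsilon(h)=-\int_0^{\operatorname{dist}(h,y)}\theta^{-1}(r-\psi(r))\,dr . \tag{5}$$
The radial function is smooth and even near $0$ and constant near $\pi$, so $u_\varepsilon$ is smooth. Its layer acts on each meridian from $y$ by $r\mapsto\psi(r)$. We have $\psi'>0$ and $0\le r-\psi(r)<a$, and $\psi$ fixes both endpoints and is linear near them. Hence $u_\varepsilon\in\mathcal U_a$.

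As $\varepsilon\to0$, the potential $u_\varepsilon$ converges to $-c(\cdot,y)$ in $C^2$ on $\{\operatorname{dist}(\cdot,y)<r_1\}$.

**Necessity.** Fix $h$, vectors $v_1,v_2\in V_a$, and weights $\lambda_1,\lambda_2$. Apply (5) with $y=\mathcal R_h(v_j)$ and $r_1>\theta(|v_j|)$. Add constants so that both potentials vanish at $h$, which makes $w_j(h)=\lambda_j$. At $h$, their gradients tend to $v_j$ and their matrices $M$ tend to $0$. If all their mixtures lie in $\mathcal U$, then (3) and (4) give
$$A_\tau(\lambda_1v_1+\lambda_2v_2)\succeq\lambda_1A_\tau(v_1)+\lambda_2A_\tau(v_2).\qquad\square$$

### A.2 Proofs of Theorems 3 and 7

Put $\kappa=p^{-2}$, so that $\theta_p'=1/(1+\kappa\rho^2)$. Write $b=\rho\cot\theta_p=1-\rho^2g$, where $g$ is even and analytic near $0$.

For a unit vector $\xi$, let $P$ be the orthogonal projection onto $\xi^\perp$. Then
$$1-\langle A_\tau(v)\xi,\xi\rangle=(\tau-\kappa)\langle v,\xi\rangle^2+G(v),\qquad G(v)=g(|v|)\,|Pv|^2 . \tag{6}$$
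Closure is equivalent to convexity of (6). Moreover, $\mathfrak S_v(\xi,\eta)=\partial_\eta^2G(v)$ for $\eta\perp\xi$.

**A Riccati equation.** Differentiating $b$ gives $\rho b'=b-(\rho^2+b^2)/(1+\kappa\rho^2)$. In terms of $g$,
$$\rho(1+\kappa\rho^2)g'=1-\kappa-(3+\kappa\rho^2)g+\rho^2g^2 .$$
Thus $g(0)=(1-\kappa)/3$. For $p>1$ we have $g>0$ on $V$, because $\rho<\tan\theta_p$ when $0<\theta_p<\pi/2$, and $b\le0$ afterwards.

For $p>1$, set $D=(1-\kappa)/g$. This substitution is suggested by the classical continued fraction for $\tan(p\arctan t)$. It gives
$$\rho(1+\kappa\rho^2)D'=-D^2+(3+\kappa\rho^2)D-(1-\kappa)\rho^2, \tag{7}$$
and comparison of Taylor coefficients yields
$$D=3+\frac{4\kappa-1}{5}\rho^2+O(\rho^4). \tag{8}$$

**The cases $p=1$ and $p=2$.** For $p=1$ we have $g=0$ and $\mathfrak S=0$. For $p=2$ we have $g=1/4$ and $\mathfrak S=1/2$. In both cases $G$ is convex.

**The case $2<p\le\infty$.** Let $\rho_*=\theta_p^{-1}(\pi)<\infty$. The expression
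$$D=\frac{(1-\kappa)\rho^2\sin\theta_p}{\sin\theta_p-\rho\cos\theta_p}$$
shows that $D$ extends smoothly across $\rho_*$. We claim that $D''<0$ on $[0,\rho_*]$.

Differentiate (7) and divide by $2\rho$ to get
$$\tfrac12(1+\kappa\rho^2)D''=(1-D)\frac{D'}{\rho}+\kappa(D-\rho D')-(1-\kappa).$$
Differentiate again. At any $\rho>0$ where $D''=0$, the result is
$$\tfrac12(1+\kappa\rho^2)D'''=\frac{D'}{\rho^2}\,(D-\rho D'-1). \tag{9}$$
By (8), $D''(0)<0$. Suppose that $D''$ has a first zero $\rho_1\in(0,\rho_*]$, so that $D'''(\rho_1)\ge0$. Strict concavity before $\rho_1$ gives $D'(\rho_1)<0$ and $D(\rho_1)-\rho_1D'(\rho_1)>D(0)=3$. Then (9) gives $D'''(\rho_1)<0$, a contradiction.

Let $m_0=\min_{[0,\rho_*]}(-D'')>0$ and $L=\max_{[0,\rho_*]}|D'|$. Regard $D$ as a radial function of $v\in V$. Its Hessian has eigenvalues $D''$ and $D'/\rho$, both at most $-m_0$, and $0<D\le3$.

Put $\omega=Pv/D$. For every unit vector $\eta$,
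$$\frac{\partial_\eta^2G}{1-\kappa}=\frac2D\big|P\eta-(\partial_\eta D)\omega\big|^2-(\partial_\eta^2D)|\omega|^2\ge\frac23\big|P\eta-(\partial_\eta D)\omega\big|^2+m_0|\omega|^2 .$$
Since $|P\eta|\le|P\eta-(\partial_\eta D)\omega|+L|\omega|$, Cauchy–Schwarz gives
$$\partial_\eta^2G\ge\frac{(1-\kappa)\,|P\eta|^2}{3/2+L^2/m_0}.$$
Thus $G$ is convex and the strong MTW condition holds. Together with the previous case, this proves closure for $p\in\{1\}\cup[2,\infty]$ and $\tau\ge\kappa$.

**Failure for $p<2$, $p\ne1$.** Here $V$ is the whole tangent space and $b(\rho)/\rho\to\cot(p\pi/2)\ne0$. For a unit vector $\eta\perp\xi$,
$$\lim_{r\to\infty}\frac{G(r\xi+rt\eta)}{r}=-\cot\frac{p\pi}{2}\cdot\frac{t^2}{\sqrt{1+t^2}} .$$
The last factor has second derivative $(2-t^2)(1+t^2)^{-5/2}$, which changes sign. Pointwise limits of convex functions are convex, so $G$ fails to be convex on some line parallel to $\eta$. This violates the weak MTW condition. The term containing $\tau$ in (6) is constant on that line, so closure fails for every $\tau$.

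**Small caps.** Four cases remain.

- If $\tau<\kappa$, then (6) is strictly concave along $v=t\xi$.
- If $p<1$, then $g(0)<0$, so (6) is strictly concave along $v=t\eta$ near $0$.
- If $1<p<2$ and $\tau=\kappa$, then (8) shows that $g$ is strictly decreasing for small $\rho>0$. For small $r>0$, the function $t\mapsto G(r\eta+t\xi)=r^2g(\sqrt{r^2+t^2})$ has a strict local maximum at $0$.
- If $1<p<2$ and $\tau>\kappa$, then (6) has a positive definite Hessian at $0$. It is convex on a ball whose radius, by rotational symmetry, does not depend on $\xi$.

In the first three cases no cap gives closure. In the fourth, a small cap does. $\square$

### A.3 Proof of Theorem 5

**The outer ranges.** For $\tau\le1/4$ or $\tau\ge1$, closure of $\theta^*_\tau$ follows from Theorem 3. Now let $\theta$ be any $\tau$-closed profile. The function $\langle A_\tau(v)\xi,\xi\rangle$ is even and concave on $V$, so it is at most its value $1$ at the origin.

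Taking $v=\rho\xi$ gives $\theta'\ge1/(1+\tau\rho^2)$, and hence $\theta\ge\theta_p$ with $p=\tau^{-1/2}$. Taking $v\perp\xi$ gives $\rho\cot\theta\le1$, and hence $\theta\ge\theta_1$. Both bounds hold while $\theta<\pi$, as required.

For the rest of the proof, let $1/4<\tau<1$, so that $0<q_0<\tau$. Primes on $\theta$ refer to $\rho$, and all other primes refer to $s=\rho^2$.

**The profile is well defined.** The $q$-derivative of $(\tau+3q)E$ is $-12qE/(\tau-q)$, and its value at $q_0$ is $1$. So (1) has a unique root in $(0,q_0]$. By the implicit function theorem, this root is smooth in $s$, including at $s=0$.

Put $k=-q'$ and $N=3E+2s(\tau-q)$. Differentiating (1) gives
$$k=\frac{q(\tau-q)}N>0,\qquad E'=q-2sk=\frac{3qE}{N}>0,\qquad B'=-q . \tag{10}$$
Equation (1) also gives $B^2+s=E\,(B+s(q+\tau))$. From $\cot\theta^*_\tau=B/\rho$ we obtain
$$(\theta^*_\tau)'=\frac{E}{B^2+s}>0 .$$
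Since $B(0)=E(0)=1$, the function $\theta_\tau^*(\rho)=\arg(B(\rho^2)+i\rho)$ is a profile. The last two identities show that its matrix is
$$A_\tau(v)=B\,I+q\,vv^\top .$$

**An auxiliary inequality.** We show that
$$3k+2sk'>0. \tag{11}$$
By (10), $N'=2E'+2\tau-q$. Hence $(3N-4sq)'=4E'+6\tau-5q>0$, so $3N-4sq\ge9$. Differentiating the two expressions for $E'$ in (10) now gives
$$3k+2sk'=-E''=\frac{E'(\tau-q)(3N-4sq)}{N^2}>0 .$$

**Closure.** Write $x=\langle v,\xi\rangle$ and $y=|Pv|$, so that $s=x^2+y^2$. We must show that $F=-B(s)-q(s)x^2$ is convex in $v$. By continuity, it suffices to check its Hessian where $xy\neq0$.

In directions orthogonal to $\xi$ and $v$, the eigenvalue is $F_y/y=2(q+kx^2)>0$. The remaining block has entries
$$F_{xx}=2x^2(3k+2k'x^2),\quad F_{xy}=4k'x^3y,\quad F_{yy}=2(q+kx^2-2ky^2+2k'x^2y^2).$$
Since $k>0$ and $0<x^2\le s$, inequality (11) gives $F_{xx}>0$. Moreover,
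$$\frac{F_{xx}F_{yy}-F_{xy}^2}{4x^2}=3k(q+kx^2-2ky^2)+2k'x^2(q+ks).$$
For fixed $s$, the right side is affine in $x^2\in[0,s]$. Its endpoint values are $3k(q-2sk)$ and $(q+ks)(3k+2sk')$, which are positive by (10) and (11). So $F$ is convex, and Proposition 2 gives closure.

**Minimality.** Let $\theta$ be $\tau$-closed. On the interval where $\theta<\pi$, define
$$\tilde B(s)=\rho\cot\theta(\rho),\qquad \tilde q=-\tilde B',\qquad \tilde E=\tilde B+2s\tilde q .$$
These functions are smooth up to $s=0$, because $\rho\cot\theta$ is smooth and even. We have $\tilde E=(\tilde B^2+s)\theta'>0$ and
$$A(v)=\tilde B\,I+\frac{1-2\tilde q\tilde B}{\tilde E}\,vv^\top .$$
For orthonormal $\xi,\eta$, the coefficient of $t^2$ in $\langle A_\tau(\rho\eta+t\xi)\xi,\xi\rangle$ is $-\tilde q+(1-2\tilde q\tilde B)/\tilde E-\tau$. Concavity makes it nonpositive, which is equivalent to
$$1+4s\tilde q^{\,2}\le(\tau+3\tilde q)\tilde E .$$
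It follows that $\tilde q>-\tau/3$ and $\tilde B\ge\Lambda(s,\tilde q)$, where
$$\Lambda(s,z)=\frac{1-2sz(z+\tau)}{\tau+3z},\qquad \partial_z\Lambda=-\frac{3+2s(3z^2+2\tau z+\tau^2)}{(\tau+3z)^2}<0 .$$
By (1), $B=\Lambda(s,q)$. Put $\delta=\tilde B-B$, so that $\delta(0)=0$ and $\delta'=q-\tilde q$. Then
$$\delta\ge\Lambda(s,\tilde q)-\Lambda(s,q)=\ell(s)\,\delta' ,$$
where $\ell$ is the average of $-\partial_z\Lambda$ between $q$ and $\tilde q$. This function is positive and continuous, including at $s=0$. Thus $\delta\exp(-\int_0^s\ell^{-1})$ is nonincreasing. We conclude that $\tilde B\le B$, that is, $\theta\ge\theta^*_\tau$.

**The saturation angle.** As $s\to\infty$, equation (1) gives $q\to0$ and
$$1+4sq^2\to\frac{\tau^4}{(\tau-q_0)^3}=\frac{27\tau^4}{(4\tau-1)^3}.$$
Since $\cot\theta_\tau^*=E/\rho-2\rho q$ and $E$ is bounded, the limiting angle $\Theta$ is obtuse and $1/\sin^2\Theta$ equals this limit. $\square$

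### A.4 Proof of Proposition 6

For $p\ge1$ and $\theta=\theta_p(\rho)<a$, we have $\theta'=\cos^2(\theta/p)$ and $\theta\le\rho\le\tan\theta$. Hence $\cos^2a\,I\preceq S\preceq I$ on $V_a$. By (2) and (4),
$$\sigma_{\min}(J_u)\ge\cos^2a\,\lambda_{\min}(M_u)\ge\cos^2a\sum_jw_j\lambda_{\min}(M_{u_j})\ge\cos^2a\sum_jw_j\sigma_{\min}(J_{u_j}).\qquad\square$$

### A.5 Proof of Theorem 8

**A support property.** For $p\ge2$, $u\in\mathcal U$ and $h\in\mathbb S$,
$$h\text{ minimizes }u+c_p(\cdot,T_uh). \tag{12}$$
To see this, put $y=T_uh$. A minimizer exists by compactness. It is not $-y$: there the cost is infinite if $p=2$, and decreases at a positive linear rate in every direction if $p>2$. So the minimizer $z$ is a smooth critical point, which means $T_uz=y$. Injectivity gives $z=h$.

**Reduction to kernels.** Let $p=1/R$ and $\kappa=R^2$. Call a continuous function $W$ on $\mathbb S$ *supported* if, for each $\bar y$, there are $r\ge0$ and $h$ with $rK(h,\cdot)\le W$ and equality at $\bar y$.

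Take $X_i=(h_i,r_i)$, $X_\lambda=(h,r)$ and $\bar Y=(\bar y,\bar t)$, and put
$$W=(1-\lambda)r_0K(h_0,\cdot)+\lambda r_1K(h_1,\cdot).$$
The NNCC inequality reads
$$t\,[W(y)-rK(h,y)]\ge\bar t\,[W(\bar y)-rK(h,\bar y)]\qquad\text{for all }y\text{ and }t\ge0 .$$
It holds if $rK(h,\cdot)$ touches $W$ from below at $\bar y$. For $\bar t>0$, the converse follows by taking $t\to\infty$ and $t=0$. So the cone is NNCC exactly when every nonnegative combination of two kernels is supported.

**Sufficiency.** For $R=1$, such a combination is a linear function, hence a nonnegative multiple of a kernel.

Let $R\le1/2$, so that $K=\exp(-\kappa c_p)$. By (12), $\exp(\kappa u)$ is supported for every $u\in\mathcal U$. By Theorem 3, functions of this form are closed under positive linear combinations. Uniform limits of supported functions are supported, since the parameters satisfy $0\le r\le\max W$ and $h\in\mathbb S$.

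It remains to approximate each kernel uniformly by functions $\exp(\kappa u)$ with $u\in\mathcal U$. In (5), let $\varepsilon\to0$ and $r_1\to\pi$. The functions $\exp(\kappa u_\varepsilon)$ dominate $K(y,\cdot)$, are radially nonincreasing, and converge to $K(y,\cdot)$ locally uniformly away from $-y$. Since $K$ is continuous, the convergence is uniform.

**Necessity.** Suppose that $R>1/2$ and the cone is NNCC. Fix $\bar y$, tangent vectors $v_1,v_2$ at $\bar y$, and weights $\lambda_1,\lambda_2$. Put $h_j=\mathcal R_{\bar y}(v_j)$ and
$$W=\sum_j\lambda_j\frac{K(h_j,\cdot)}{K(h_j,\bar y)} .$$
Near $\bar y$, the function $u=\kappa^{-1}\log W$ is the $\kappa$-mixture of $u_j=c_p(\bar y,h_j)-c_p(\cdot,h_j)$. At $\bar y$ we have $\nabla u_j=v_j$, $M_{u_j}=0$ and $w_j=\lambda_j$.

A kernel $K(h,\cdot)$ supporting $W$ at $\bar y$ is positive there, so $\operatorname{dist}(h,\bar y)<p\pi/2<\pi$. Thus $u+c_p(\cdot,h)$ has a smooth local minimum at $\bar y$, which gives $M_u(\bar y)\succeq0$. By (4), $A_\kappa$ is concave. Proposition 2 and Theorem 3 then force $p=1$. $\square$

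### A.6 Proof of Theorem 9

If $p<2$, every point moves by less than $p\pi/2<\pi$. Choose two caps at distance greater than $p\pi/2$. Let $\mu$ put more than half its mass on one, and $\nu$ more than half on the other. No layer carries $\mu$ to $\nu$.

For $p\ge2$ we use the continuity method, following [7]. Put $\nu_t=(1-t)\mu+t\nu$. By (2) and (3), it suffices to solve
$$\log\det M_u+\log\det S(\nabla u)+\log\nu_t(T_u)-\log\mu=\gamma \tag{13}$$
at $t=1$, with $\nabla u\in V$, $M_u\succ0$, $\int u=0$ and $\gamma\in\mathbb R$. Any such $T_u$ is a diffeomorphism, so a change of variables forces $\gamma=0$. At $t=0$, the function $u=0$ is a solution.

**Openness.** The linearization is $(\varphi,\dot\gamma)\mapsto\mathcal L\varphi-\dot\gamma$, where $\mathcal L$ is elliptic with no zeroth-order term. As a map $\{\varphi\in C^{2,\alpha}:\int\varphi=0\}\times\mathbb R\to C^\alpha$, it has index zero. It is injective by the strong maximum principle. The implicit function theorem and elliptic regularity give openness in $t$.

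**Distance from antipodes.** We adapt the argument of [13]. Write $T=T_u$. Applying (12) twice gives
$$c_p(h,Th)+c_p(z,Tz)\le c_p(h,Tz)+c_p(z,Th). \tag{14}$$
Fix $h$ and put $\delta=\pi-\operatorname{dist}(h,Th)$.

For $p>2$, let $r=\operatorname{dist}(h,z)$ and $r'=\operatorname{dist}(h,Tz)$. The function $f$ is even, with $f''\ge1$ on $[-\pi,\pi]$. We have $\operatorname{dist}(z,Tz)\ge|r'-r|$ and $\operatorname{dist}(Th,-h)=\delta$. Hence (14) gives
$$2f'(\pi)\delta\ge f(\pi)-f(\pi-r)-f(r')+f(r'-r)\ge r(\pi-r').$$
So the hemisphere $\{r\ge\pi/2\}$ is mapped within distance $O(\delta)$ of $-h$.

For $p=2$, inequality (14) gives $K(h,Tz)K(z,Th)\le\sin(\delta/2)$, where $K=\cos(\operatorname{dist}/2)$. The same conclusion follows for the hemisphere centered at $Th$.

The $\mu$-masses of hemispheres are bounded below, and the densities $\nu_t$ are bounded above. Therefore $\delta\ge\delta_0>0$, uniformly in $h$ and $t$. The gradients of all solutions thus lie in a fixed compact subset of $V$.

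**Closedness.** We use the interior estimate of Ma, Trudinger and Wang [6, Section 4] in coordinate charts, as in [7, Section 5]. It concerns $C^4$ solutions of $\det M_u=\Psi(h,\nabla u)$ with $M_u\succ0$. Its hypotheses are that $(h,\nabla u)$ stays in a compact set, near which $\Psi$ is smooth and positive and the cost is smooth, nondegenerate and strongly MTW. It bounds $|\nabla^2u|$ on interior subsets in terms of these data alone.

The previous step and Theorem 7 verify these hypotheses uniformly in $t$, with nondegeneracy given by $S\succ0$. Since $\det M_u$ is bounded below, (13) is uniformly elliptic. It is also concave in $\nabla^2u$, so the Evans–Krylov and Schauder estimates bound all derivatives of $u$. The set of solvable $t$ is therefore closed, and it contains $t=1$. $\square$
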